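# PAC-Bayesian AUC scoring: smoothness and fast sampling in nearly linear dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gibbs posterior built on the AUC risk of a linear score has a density that jumps across roughly $n^2$ hyperplanes. We prove that, for regular data distributions, it is nevertheless within $O((d/n)^{1/4})$ in total variation of an explicit smooth Gibbs measure. The risk function of that measure has nearly the same gradient and Hessian as the population risk. The result holds in dimension up to $d=n^{1-\delta}$, at every inverse temperature $\gamma=O(n)$, and for general pairwise rank criteria. When the risk has a non-degenerate minimiser, the posterior is therefore nearly strongly log-concave, and random walk Metropolis on the exact posterior mixes in $O(d\log n)$ steps from a warm start. Tempering Sequential Monte Carlo then needs $\tilde O(d^{3/2})$ evaluations of the empirical AUC per particle, given a rough pilot direction. No pilot is needed in Gaussian single-index models. We also obtain normal approximations for the posterior and for the maximum rank correlation estimator when $d^2\ll n$, up to logarithms.

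## 1 Introduction

In bipartite ranking one looks for a score that places positive instances above negative ones. The usual measure of success is the AUC (Area Under Curve). Its empirical version counts correctly ordered pairs, so over linear scores it is piecewise constant and has many local optima. Ridgway et al. (2014) proposed to sample from a pseudo-posterior that weights each score exponentially by its empirical AUC risk. They proved risk bounds for this distribution, at inverse temperatures $\gamma$ up to the order of the sample size $n$. They computed it by tempering Sequential Monte Carlo (SMC) with random walk moves, with no guarantee on the running time.

Existing complexity results do not supply one when the dimension $d$ is large. Bounds for Metropolis chains (Andrieu et al., 2024) and for SMC (Marion et al., 2023; Le Fay et al., 2026) take isoperimetry or mixing as an input. Results for irregular targets rest on a *uniform* approximation of the log-density. Belloni and Chernozhukov (2009) and Tang and Yang (2024) approximate it by a quadratic, and so work in the regime of the central limit theorem. Zhang et al. (2017) need the empirical risk to be within $O(1/\gamma)$ of a smooth function. If that function is the population risk, this means $\gamma\lesssim\sqrt{n/d}$. Variational approximations keep the statistical rates (Alquier et al., 2016), but for the AUC they leave a non-convex problem to solve.

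The first part of this paper shows that the pseudo-posterior is essentially smooth for $d$ up to $n^{1-\delta}$, which is almost the whole range where a linear score can be learned. We do not control the discontinuous part of the log-density uniformly. We show that it is negligible at all but a vanishing fraction of the posterior mass. The second part deduces that random walk Metropolis is as fast on this target as on a Gaussian, and that tempering SMC runs in polynomial time. Finally we treat normal approximation, where the condition $d^6\ll n$ of Fan et al. (2020) becomes $d^2\ll n$, both up to logarithms.

Several ingredients are borrowed. The smallness of the degenerate part of a rank criterion underlies Sherman (1993) and Clémençon et al. (2008). Smoothed criteria appear in Horowitz (1992) and Ma and Huang (2005). Our proof combines the cavity method (Talagrand, 2011), the smoothness of typical projections of a diffuse measure (see Peres and Schlag, 2000), and a moment bootstrap modelled on local laws for random matrices (Erdős and Yau, 2017).

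## 2 Smoothness of the pseudo-posterior

### 2.1 Notations

We observe independent copies $Z_i=(X_i,Y_i)$, $i\le n$, of a pair $(X,Y)$ with $X\in\mathbb R^d$. Write $s_i=\langle\theta,X_i\rangle$ for the scores. Given a measurable cost $\psi(y,y')\in[-1,1]$, set
$$
R_n(\theta)=\frac{2}{n(n-1)}\sum_{i\ne j}\psi(Y_i,Y_j)\,H_0(s_j-s_i),\qquad R=\mathbb E R_n,\qquad H_0=\mathbf 1_{(0,\infty)} .
$$
For binary labels, $\psi(y,y')=\mathbf 1\{y>y'\}$ gives the AUC risk. The same cost gives multi-class ranking for ordinal labels, and the rank correlation criterion of Han (1987) for real responses.

These risks depend only on the direction of $\theta$, so we work on the unit sphere $\mathbb S$, with uniform probability $\varpi$. The pseudo-posterior is
$$
\pi_\gamma(d\theta)=Z_\gamma^{-1}\exp\{-\gamma R_n(\theta)-U(\theta)\}\,\varpi(d\theta),
$$
where $U$ is deterministic. Unless stated otherwise $U=0$. Then $\pi_\gamma$ is the law of the direction under the isotropic Gaussian prior of Ridgway et al. (2014), and $Z_\gamma$ is their evidence.

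A *kernel of order $M$* is an even $C^\infty$ function $K$, supported in $[-1,1]$, with $\int K=1$ and $\int u^kK(u)\,du=0$ for $1\le k\le M$. Put $K_h=h^{-1}K(\cdot/h)$ and $H_h=K_h*H_0$. Replacing $H_0$ by $H_h$ defines $R_n^h$, $\pi_\gamma^h$ and $Z_\gamma^h$.

Throughout, $\delta\in(0,1)$ and $D\ge1$ are fixed, and
$$
\log^2n\le d\le n^{1-\delta}.
$$
Constants $c,C$ may depend on $\delta$, $D$, the kernel and the constants in the assumptions, but not on $n$, $d$ or $\gamma$. All statements are for $n$ larger than such a constant. Derivatives are measured in operator norm.

### 2.2 Assumptions and general results

The mean cost of an observation with label $y$ and score $b$ is
$$
\tau_y(\theta,b)=\mathbb E\big[\psi(y,Y)\mathbf 1\{b<\langle\theta,X\rangle\}+\psi(Y,y)\mathbf 1\{\langle\theta,X\rangle<b\}\big],
$$
so that $R(\theta)=\mathbb E\,\tau_Y(\theta,\langle\theta,X\rangle)$.

**Definition 2.1.** Assumption **Reg**$(B)$ consists of three conditions, required for all $\theta\in\mathbb S$.

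1. Given $Y$, the vector $X$ has a density at most $B^d$, and $\langle\theta,X\rangle$ has a density at most $B$.
2. $\mathbb E\exp(\langle\theta,X\rangle^2/B^2)\le2$.
3. Each $\tau_y$ is $C^3$, and its derivatives of orders one to three at $(\theta,b)$ are bounded by $B$ for all $b$.

The last condition is of the kind used by Sherman (1993) and Fan et al. (2020). The model need not be well specified. For instance, **Reg** holds for *any* joint law of sub-Gaussian covariates and labels, once the covariates are observed with independent Gaussian noise of fixed variance.

It also holds for the AUC in the *Gaussian single-index model*. By this we mean $X\sim N(0,I_d)$, $Y=\pm1$ and $\mathbb E(Y\mid X)=g(\langle\theta^*,X\rangle)$. Here $\theta^*\in\mathbb S$, and $g$ is a fixed non-decreasing, non-constant function with bounded derivatives of all orders. Both examples are checked in the appendix, which contains all proofs.

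**Theorem 2.1.** *There is an integer $M=M(\delta,D)$ with the following property. Assume* **Reg**$(B)$, *$0\le\gamma\le Bn$ and $\|\nabla^2U\|\le Bn$. Take a kernel of order $M$ and $h=n^{-\delta/8}\sqrt{d/n}$. Then, with probability at least $1-n^{-D}$:*

*(a) the gradient and Hessian of $R_n^h-R$ have norm at most $n^{-\delta/20}$ everywhere on $\mathbb S$;*

*(b) the set $\{\theta:\gamma|R_n(\theta)-R_n^h(\theta)|>(d/n)^{1/4}\}$ has mass at most $n^{-D}$ under both $\pi_\gamma$ and $\pi_\gamma^h$.*

*In particular,*
$$
\|\pi_\gamma-\pi_\gamma^h\|_{\rm TV}+|\log Z_\gamma-\log Z_\gamma^h|\le C(d/n)^{1/4}.
$$

No convexity or identifiability is assumed. The difficulty lies in part (b). At $\gamma\asymp n$, our uniform bound on $\gamma|R_n-R_n^h|$ (Proposition A.1) is at least of order $d^2/n$ for every admissible bandwidth, so it is useless beyond $d=\sqrt n$.

The pairwise form of the risk matters. For the misclassification loss, the rough part of the criterion is as large as the smooth part at the scale of the estimation error, even in fixed dimension (Kim and Pollard, 1990).

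### 2.3 Non-degenerate risk minimiser

**Definition 2.2.** Assumption **Quad**$(\kappa)$, with $\kappa>0$, holds when some $\theta^*\in\mathbb S$ satisfies $R(\theta)-R(\theta^*)\ge\kappa\|\theta-\theta^*\|^2$ for all $\theta\in\mathbb S$.

This concerns only the population risk, and $\theta^*$ need not be the best score outside the linear class. The assumption holds in the Gaussian single-index model.

**Corollary 2.2.** *Under* **Reg**$(B)$ *and* **Quad**$(\kappa)$ *there is a constant $A$ such that the following holds for each $\gamma\in[Ad,Bn]$, with probability at least $1-n^{-D}$. The measure $\pi_\gamma$ is within $C(d/n)^{1/4}$ in total variation of a probability measure on a spherical cap whose negative log-density has Hessian between $c\gamma I$ and $C\gamma I$.*

## 3 Sampling from the pseudo-posterior

The algorithms below evaluate only the discontinuous risk $R_n$. The smoothed risk is used only in their analysis.

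### 3.1 Random walk Metropolis

Let $P_\gamma$ be the following Markov kernel. With probability $1/2$ it stays at $\theta$. Otherwise it proposes
$$
\theta'=\frac{\theta+\sigma G}{\|\theta+\sigma G\|},\qquad G\sim N(0,I_d),\qquad \sigma^2=\frac1{d(d+\gamma)},
$$
and applies the Metropolis rule for $\pi_\gamma$.

**Theorem 3.1.** *Under the assumptions of Corollary 2.2, with probability at least $1-n^{-D}$, every initial law $\mu_0\le\beta\pi_\gamma$ satisfies*
$$
\|\mu_0P_\gamma^k-\pi_\gamma\|_{\rm TV}\le\beta\,(e^{-ck/d}+n^{-D})\qquad\text{for all }k.
$$

The step size and the time scale $d$ are those of optimally tuned random walk Metropolis on a Gaussian target. Belloni and Chernozhukov (2009) obtain the time scale $d^2$, and only under central limit conditions.

### 3.2 Sequential Monte Carlo

Tempering (Del Moral et al., 2006) provides the warm starts. We analyse the sampler of Ridgway et al. (2014) with a fixed schedule, repeated moves of fixed scale, and an optional pull towards a pilot direction $\theta_0$.

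**Algorithm 1 (Tempering SMC).**

**Input:** $\gamma$, a number of particles $N$, a direction $\theta_0$, and $\lambda_0\in[0,\gamma]$.

**Init.** Put $\gamma_0=0$ and
$$
\gamma_t=\min\Big\{\gamma,\ \gamma_{t-1}+\frac{d+\gamma_{t-1}}{\sqrt d\,\log n}\Big\},\qquad V_t=\gamma_tR_n-(\lambda_0-\gamma_t)_+\langle\theta_0,\cdot\rangle .
$$
Let $T$ be the first index with $\gamma_T=\gamma$. Draw $N$ independent particles from the law proportional to $e^{-V_0}\varpi$, which is uniform or von Mises–Fisher. Set $\hat Z=\int e^{-V_0}d\varpi$.

**Loop** for $t=1,\dots,T$:

- **a.** Weight the particles by $e^{V_{t-1}-V_t}$, and multiply $\hat Z$ by the average weight.
- **b.** Resample multinomially.
- **c.** Move each particle independently by $\lceil d\log^2n\rceil$ steps of $P_{\gamma_t}$, with target proportional to $e^{-V_t}\varpi$.

Since $T=O(\sqrt d\log^2n)$, each particle costs $O(d^{3/2}\log^4n)$ evaluations of $R_n$. For the AUC, one evaluation takes $O(nd+n\log n)$ operations by sorting.

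**Theorem 3.2.** *Let $\gamma\le Bn$ and $N\le n^D$. Suppose that either*

*(i)* **Reg**$(B)$ *and* **Quad**$(\kappa)$ *hold, $\lambda_0=Ad\le\gamma$, and $\theta_0$ is fixed and within angle $\rho$ of $\theta^*$, where $A$ and $\rho>0$ depend only on $B$ and $\kappa$; or*

*(ii) the data follow the Gaussian single-index model and $\lambda_0=0$.*

*Then the following holds with probability at least $1-n^{-D}$ over the data. The law of each output particle is within $n^{-D}$ of $\pi_\gamma$ in total variation, and for all $x>0$,*
$$
\mathbb P\big(|\log\hat Z-\log Z_\gamma|>x\ \big|\ \text{data}\big)\le\frac{CT}{x\sqrt N}+n^{-D}.
$$

In case (ii) the sampler starts from the prior and uses no knowledge of $g$ or $\theta^*$. In case (i) the pilot needs only constant accuracy, and may be computed from held-out data. Its only role is to select the right basin of the population risk.

## 4 Extension to normal approximations

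Assume **Quad**$(\kappa)$, and let $\Pi$ be the orthogonal projection onto $(\theta^*)^\perp$. Near $\theta^*$ we use $u=\Pi\theta$ as a coordinate. Let $J$ be the Hessian of $R$ at $u=0$, and put
$$
u_n=-\frac2n\sum_{i=1}^nJ^{-1}\nabla_u\,\tau_{Y_i}(\theta,\langle\theta,X_i\rangle)\big|_{u=0}.
$$
This is an average of independent, centred, sub-Gaussian vectors.

**Theorem 4.1.** *Assume* **Reg**$(B)$ *and* **Quad**$(\kappa)$. *Let $n/B\le\gamma\le Bn$ and*
$$
\varrho=\Big\{\frac dn+\Big(\frac d{n^2}\Big)^{1/3}\Big\}\log^5n .
$$
*With probability at least $1-n^{-D}$, every minimiser $\hat\theta$ of $R_n$ on $\mathbb S$ satisfies $\langle\hat\theta,\theta^*\rangle>0$ and $\|\Pi\hat\theta-u_n\|\le C\varrho$. Moreover,*
$$
\big\|\pi_\gamma\circ\Pi^{-1}-N\big(u_n,(\gamma J)^{-1}\big)\big\|_{\rm TV}\le C\sqrt n\,\varrho .
$$

We have $\sqrt n\varrho\to0$ as soon as $d^2\log^{30}n=o(n)$. Linear contrasts of the maximum rank correlation estimator, with non-degenerate variance, are then asymptotically normal, and the pseudo-posterior obeys a Bernstein–von Mises theorem. Earlier fixed-dimension results are due to Sherman (1993), to Chernozhukov and Hong (2003) for quasi-posteriors, and to Subbotin (2007) for an error of order $n^{-1/6}$.

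## 5 Conclusion

For regular distributions, the discontinuity of the empirical AUC has no cost for Monte Carlo sampling in dimension up to $n^{1-\delta}$. The results are asymptotic, and we have not optimised constants or logarithms. They require smooth class distributions, which excludes sharp noiseless boundaries. Spike and slab priors, Gaussian process priors and the accuracy of Expectation-Propagation for this posterior are not covered.

## A Smoothness of the pseudo-posterior

Write $L=\log n$, $a=\sqrt{d/n}$ and $w=H_0-H_1$. The function $w$ is bounded, supported in $[-1,1]$, and odd away from $0$. Since $w'=\delta_0-K$, integration by parts shows that **$w$ is orthogonal to all polynomials of degree less than $M$**. An event is called *overwhelming* if its complement has probability $O(n^{-D'})$ for every $D'$.

### A.1 Sufficient conditions for Reg(B)

Let $X=X^0+\varsigma G$, where $X^0$ is sub-Gaussian and $G\sim N(0,I_d)$ is independent of $(X^0,Y)$. Conditions 1 and 2 are immediate. Up to a constant, $\tau_y$ is the expectation of a bounded function of $Y$ times $\Phi\big((b-\langle\theta,X^0\rangle)/(\varsigma\|\theta\|)\big)$. Its first three derivatives along a unit vector $(v,b')$ are therefore at most $C\,\mathbb E(1+|\langle v,X^0\rangle|)^3$.

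In the Gaussian single-index model each class has a fixed positive probability, which gives condition 1. Condition 2 is clear. Up to sign and a constant, $\tau_y$ equals $F(r,z)=\mathbb E[f(G_1)\mathbf 1\{G_2\le z\}]$. Here $f=(1\pm g)/2$, $z=b/\|\theta\|$, and $G_1,G_2$ are standard normal with correlation $r=\langle\theta,\theta^*\rangle/\|\theta\|$.

Put $I_f=\mathbb Ef(rz+\sqrt{1-r^2}\,G_1)$, and let $\varphi$ be the normal density. Gaussian integration by parts gives
$$
\partial_zF=\varphi(z)I_f,\quad \partial_rF=-\varphi(z)I_{f'},\quad \partial_zI_f=rI_{f'},\quad \partial_rI_f=zI_{f'}-rI_{f''}.
$$
Every derivative of $F$ is thus bounded by $\varphi(z)$ times a polynomial in $|z|$. Condition 3 follows by the chain rule.

### A.2 Uniform bounds

The Hájek projection of $R_n$ is $\hat R_n(\theta)=\frac2n\sum_i\tau_{Y_i}(\theta,s_i)-R(\theta)$.

**Proposition A.1.** *Assume* **Reg**$(B)$, *$M\ge2$ and $dL^2/n\le h\le1$. Put $\omega=\sqrt{dh}/n+dh/n+h^3$. With overwhelming probability, for all $\theta\in\mathbb S$, every interval of length $2h$ contains at most $Cnh$ scores, and for $k=1,2$,*
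$$
\|\nabla^k(\hat R_n-R)\|\le CLa,\qquad\|\nabla^k(R_n^h-\hat R_n)\|\le CL^4h^{-k}\omega,\qquad|R_n-R_n^h|\le CL^4\omega .
$$

*Proof.* It suffices to bound Euclidean derivatives $\partial_v^k$ along unit vectors $v$, since these control the derivatives on the sphere. Put $t=dL^2\le nh$. An $n^{-6}$-net of the pairs $(\theta,v)$ has $e^{CdL}$ points. Bounds that fail with probability $Ce^{-t}$ therefore hold on the whole net with overwhelming probability.

Bernstein's inequality gives $\sum_i\langle v,X_i\rangle^2\le Cn$ for all unit $v$. Hence $\|X_i\|\le C\sqrt n$, and moving to the net changes each score by at most $n^{-5}$. The number of scores in $[jh,(j+4)h]$ is binomial with mean at most $4Bnh$. Bernstein's inequality and a union bound over the polynomially many relevant $j$ prove the claim on intervals.

Next, $|\partial_v^k\tau_y(\theta,\langle\theta,x\rangle)|\le B(1+|\langle v,x\rangle|)^k$ for $1\le k\le3$. For $k\le2$ these variables are sub-exponential, and they are $Cn^{3/2}$-Lipschitz in $(\theta,v)$ on the sample. Bernstein's inequality gives the first displayed bound.

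The quantities $R_n-R_n^h$, $h\partial_vR_n^h$ and $h^2\partial_v^2R_n^h$ are U-statistics with kernels
$$
g(z,z')=2\psi(y,y')\,\phi\big(\langle\theta,x'-x\rangle/h\big)\,\langle v,x'-x\rangle^k,\qquad(k,\phi)=(0,w),\ (1,K),\ (2,K').
$$
The projection of $R_n^h$ is obtained from $\hat R_n$ by convolving each $\tau_y(\theta,\cdot)$ with $K_h$, including inside $R=\mathbb E\tau$. By Taylor's formula and the vanishing moments of $K$, the three projections are within $Ch^3$ of $0$, $h\partial_v\hat R_n$ and $h^2\partial_v^2\hat R_n$ respectively. It remains to bound the degenerate parts.

We use the inequality of Giné et al. (2000), with the decoupling theorem of de la Peña and Montgomery-Smith (1995). For a symmetric degenerate kernel $\bar g$, with probability at least $1-Ce^{-t}$,
$$
\Big|\sum_{i\ne j}\bar g(Z_i,Z_j)\Big|\le C\Big(n\|\bar g\|_2\sqrt t+n\|\bar g\|_{L^2\to L^2}\,t+\sqrt n\sup_z\|\bar g(z,\cdot)\|_2\,t^{3/2}+\|\bar g\|_\infty t^2\Big).
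$$
Split $g=g_1+g_2$, where $g_1$ is the restriction of $g$ to $|\langle v,x\rangle|,|\langle v,x'\rangle|\le L$.

The kernel $g_1$ is at most $CL^2$ in absolute value. It vanishes unless the two scores are within $h$, which has probability at most $2Bh$ given either argument. After symmetrising and centring, its four norms are at most $CL^2$ times $\sqrt h$, $h$, $\sqrt h$ and $1$, the second by Schur's test. As $t\le nh$, its normalised degenerate part is at most $CL^2(\sqrt{ht}+ht)/n\le CL^4\omega$.

For $g_2$, put $m(x)=\langle v,x\rangle^2\mathbf 1\{|\langle v,x\rangle|>L\}$. Then
$$
|g_2|\le C\{m(x)+m(x')\}\,\mathbf 1\{|\langle\theta,x-x'\rangle|\le h\}.
$$
Since $\mathbb Ee^{m(X)/(2B^2)}\le1+1/n$, we have $\mathbb Em(X)\le C/n$, and $\sum_im(X_i)\le Ct$ with probability at least $1-Ce^{-t}$. By the bound on intervals, the U-statistic of $g_2$, its projection and its mean are all at most $Cht/n\le CL^2\omega$.

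Finally we leave the net. The smooth quantities are $Cn^3$-Lipschitz, and $\omega\ge n^{-2}$. The change in $R_n$ is at most $C$ times the proportion of pairs whose scores at the net point are within $2n^{-5}$. This proportion is a U-statistic with projection $O(n^{-5})$, and its degenerate part is bounded exactly as for $g_1$. ∎

### A.3 Proof of Theorem 2.1

Fix
$$
m=\lceil2/\delta\rceil,\qquad\nu=\frac{\delta}{8(m+2)},\qquad p\text{ even with }\nu p\ge2D+2,\qquad M=\lceil2p/\nu\rceil .
$$
Then $h=an^{-(m+2)\nu}\ge dL^2/n$. Also $\omega/h^2\le3a^2h^{-3/2}\le3n^{-\delta/16}$, so Proposition A.1 gives part (a).

For part (b), let $\mu$ be either $\pi_\gamma$ or $\pi_\gamma^h$, and let $\bar h$ be $0$ or $h$ accordingly. Convolution with $K_0$ means the identity. Let $\mathbb Q$ denote the joint law of the data and of $\theta\sim\mu$, and also expectation under it. Norms $\|\cdot\|_p$ refer to $\mathbb Q$, under which ties have probability zero.

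**Step 1: a density bound.** Since $n\omega\le3d\sqrt h$, Proposition A.1 gives $\gamma|R_n-R_n^h|\le d$ everywhere. The Hessian of $V=\gamma R_n^h+U$ is at most $Cn$. On the cap of radius $a$ about any $\theta$, the linear Taylor term of $V$ averages to zero. Jensen's inequality on that cap gives
$$
\int e^{-V}d\varpi\ge e^{-V(\theta)-Cna^2}(a/C)^d .
$$
Hence, with overwhelming probability,
$$
d\mu/d\varpi\le(C/a)^d.\tag{1}
$$

**Step 2: random projections have no high frequencies.**

**Lemma A.2.** *Let $\eta$ be a fixed complex measure on $\mathbb S$, with total variation at most one and $|d\eta/d\varpi|\le(C/a)^d$. For every fixed $\alpha>0$ and all $|\xi|\ge1$,*
$$
\mathbb E\Big[\Big|\int e^{\mathrm i\xi\langle\theta,X\rangle}\eta(d\theta)\Big|\,\mathbf 1\{\|X\|\le n\}\ \Big|\ Y\Big]\le C_\alpha\,d\,|\xi|\,(a|\xi|)^{-\alpha}.
$$

*Proof.* Let $q=d/\alpha\ge2$ and $q'=q/(q-1)$. On $\mathbb R^k$, the sharp Hausdorff–Young inequality (Beckner, 1975) reads
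$$
\int\Big|\int f(u)e^{\mathrm i\langle z,u\rangle}du\Big|^qdz\le(2\pi)^k\big\{(q')^{q-1}/q\big\}^{k/2}\,\|f\|_{L^{q'}}^q .
$$
If $\int|f|\le1$, the right side is at most $(2\pi)^k(e/q)^{k/2}\sup|f|$.

Cut $\mathbb S$ into $2d$ pieces according to the index and sign of the largest coordinate in absolute value. Consider the piece where that coordinate is the last one. It is a graph over the first $d-1$ coordinates, with Jacobian at most $\sqrt d$. The sphere has area at least $d^{-d/2}$, so in these coordinates $\eta$ has Lebesgue density at most $(C\sqrt d/a)^d$.

Fix $x_d$, absorb $e^{\mathrm i\xi x_d\theta_d}$ into this density, and apply the inequality with $k=d-1$. Then integrate over $|x_d|\le n$, using that $X$ has conditional density at most $B^d$. The contribution of the piece has $q$-th moment at most
$$
2n|\xi|\sqrt q\,\Big(\frac{C\sqrt{d/q}}{a|\xi|}\Big)^d .
$$
Take $q$-th roots, use $d/q=\alpha$ and $q\ge L^2/\alpha$, and sum over the pieces. ∎

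**Step 3: removing one observation.** Put $\gamma'=2\gamma/\{n(n-1)\}\le C/n$ and
$$
f_i(t)=-\gamma'\sum_{j\ne i}\big\{\psi(Y_i,Y_j)H_{\bar h}(s_j-t)+\psi(Y_j,Y_i)H_{\bar h}(t-s_j)\big\}.
$$
Then $|f_i|\le C$ and $\mu\propto e^{f_i(s_i)}\mu_i$, where the probability measure $\mu_i$ does not depend on $Z_i$. In particular, $\mu$ and $\mu_i$ are within constant factors of each other.

**Lemma A.3.** *Let $0<\ell\le an^{-2\nu}$, $\ell'=n^\nu\ell$ and $r_i=(f_i-K_{\ell'}*f_i)(s_i)$. Let $b$ and $\Xi$ be real functions of $\theta$, $Y_i$ and $(Z_j)_{j\ne i}$, with $|\Xi|\le1$. Then*
$$
\Big|\mathbb Q\Big[w\Big(\frac{s_i-b}{\ell}\Big)\,\Xi\,e^{-r_i}\Big]\Big|\le Cn^{-\nu M}.
$$

*Proof.* Let $G(t,\theta)=w((t-b)/\ell)\,\Xi\,\exp\{K_{\ell'}*f_i(t)\}$, which does not depend on $X_i$. The left side is at most
$$
C\,\mathbb E\Big|\int G(s_i,\theta)\,\mu_i(d\theta)\Big| .
$$
At negligible cost we restrict to $\|X_i\|\le n$ and to the event that $\mu_i$ satisfies (1), with a larger constant. The latter event depends only on $(Z_j)_{j\ne i}$. Condition on those observations and on $Y_i$.

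Apply Fourier inversion in $t$. To justify it, first convolve $G$ in $t$ with a Gaussian, which can only decrease $|\hat G|$. Its variance may then tend to zero, because $s_i$ has a bounded conditional density for each $\theta$.

For $|\xi|\le1/\ell'$, the $M$-th derivative of $t\mapsto\exp\{K_{\ell'}*f_i(t)-\mathrm i\xi t\}$ is at most $C(\ell')^{-M}$. Expand this function about $b$ and use the vanishing moments of $w$. This gives $|\hat G(\xi,\theta)|\le C\ell n^{-\nu M}$, so these frequencies contribute at most $Cn^{-\nu M}$.

For $|\xi|>1/\ell'\ge n^\nu/a$, we have $|\hat G|\le C$, and Lemma A.2 applies to $\hat G(\xi,\cdot)\mu_i/C$. Integrating over $\xi$ gives $C_\alpha da^{-2}n^{-\nu(\alpha-2)}$. This is at most $n^{-\nu M}$ for $\alpha$ large. ∎

**Step 4: fine fluctuations of the scores.** Define
$$
S_{y,\ell}(t)=\sum_j\{\psi(y,Y_j)-\psi(Y_j,y)\}\,w\Big(\frac{s_j-t}{\ell}\Big),\qquad\Delta(\ell)=1+\sup_{y,t}\|S_{y,\ell}(t)\|_p .
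$$
The term $j=i$ vanishes in $S_{Y_i,\ell}$. We first claim that, for $|u|\le1$,
$$
\|S_{Y_i,\ell}(s_i+u)\|_p\le Cn^{1/p}\Delta(\ell).\tag{2}
$$
To see this, replace $\mu$ by $\mu_i$, which costs a constant factor. Now $Z_i$ is independent of $\theta$ and of the other data, and $s_i$ has density at most $B$ given these and $Y_i$. Integrate $s_i$ over $[-n,n]$, the complement being negligible. For fixed $y$ and $t$, return to $\mu$ and restore the bounded term $j=i$. This proves (2).

Since $r_i=-\gamma'(K_{\bar h}*S_{Y_i,\ell'})(s_i)$, Minkowski's inequality and (2) give
$$
\|r_i\|_p\le Cn^{1/p-1}\Delta(\ell'),\qquad\big\|\max_i|r_i|\big\|_p\le Cn^{2/p-1}\Delta(\ell').\tag{3}
$$

Let $h\le\ell\le an^{-2\nu}$. Fix $y,t$ and write $S=S_{y,\ell}(t)=\sum_ig_i$. Then $\mathbb Q S^p=\sum_i\mathbb Q[g_iS^{p-1}]$, and
$$
g_iS^{p-1}=g_i\{S^{p-1}-(S-g_i)^{p-1}\}+g_i(S-g_i)^{p-1}(1-e^{-r_i})+g_i(S-g_i)^{p-1}e^{-r_i}.\tag{4}
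$$
As $S-g_i$ does not involve $X_i$ and is $O(n)$, Lemma A.3 bounds the total expectation of the last terms by $Cn^{p-\nu M}\le Cn^{-p}$. For the other terms, use $|g_i|\le C$ and $|1-e^{-r_i}|\le C|r_i|$. By Proposition A.1, $\sum_i|g_i|\le Cn\ell$ with overwhelming probability. With $x=\|S\|_p$, Hölder's inequality and (3) yield
$$
x^p\le Cn\ell\,(x+1)^{p-2}+Cn^{2/p}\ell\,\Delta(\ell')\,(x+1)^{p-1}+1 .
$$
Therefore
$$
\Delta(\ell)\le C\sqrt{n\ell}+Cn^{2/p}\ell\,\Delta(n^\nu\ell).
$$

Put $\ell_k=n^{k\nu}h$ and $x_k=\Delta(\ell_k)/\sqrt{n\ell_k}$. For $k\le m$ we have $\ell_k\le an^{-2\nu}$, and $2/p\le\nu$, so $x_k\le C+Ca\,x_{k+1}$. Trivially $x_{m+1}\le Cn$, while $a^m\le1/n$. Hence
$$
\Delta(h)\le C\sqrt{nh},\qquad\Delta(n^\nu h)\le C\sqrt{n^{1+\nu}h}.\tag{5}
$$

**Step 5: summing over observations.** Let $W=\gamma(R_n-R_n^h)$. The terms of $W$ that involve observation $i$ add up to $W_i=\gamma'S_{Y_i,h}(s_i)$. Thus $\sum_iW_i=2W$, and $W-W_i$ does not involve $X_i$.

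Define $r_i$ with $\ell=h$. By (2), (3) and (5), both $\|W_i\|_p$ and $\|r_i\|_p$ are at most $\epsilon=Cn^\nu\sqrt{h/n}$.

Apply (4) with $(W_i,W)$ in place of $(g_i,S)$. In the last term, expand $W_i$ as a sum over $j$ and use Lemma A.3 with $b=s_j$. The total expectation is again at most $Cn^{p-\nu M}\le Cn^{-p}$. In the first two terms, keep $W_i$ whole and use Hölder's inequality. With $x=\|W\|_p$,
$$
x^p\le Cn\epsilon^2\big\{(x+\epsilon)^{p-2}+(x+\epsilon)^{p-1}\big\}+Cn^{-p}.
$$
Since $n\epsilon^2\le1$ and $m\ge3$, this gives $x\le Cn^\nu\sqrt h\le n^{-\nu}\sqrt a$. So $\mathbb Q(|W|>\sqrt a)\le n^{-2D-2}$. Markov's inequality over the data, for each of the two choices of $\mu$, proves (b).

Finally, with $E=\{|W|\le\sqrt a\}$,
$$
\frac{Z_\gamma}{Z_\gamma^h}\,\pi_\gamma(E)=\int_Ee^{-W}d\pi_\gamma^h .
$$
Hence $|\log(Z_\gamma/Z_\gamma^h)|\le C\sqrt a$, and $d\pi_\gamma/d\pi_\gamma^h=1+O(\sqrt a)$ on $E$. This proves the last assertion. ∎

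### A.4 Proof of Corollary 2.2

**Lemma A.4.** *Let $\gamma\ge0$, $\Lambda=d+\gamma$ and $V=\gamma R-(\lambda_0-\gamma)_+\langle\theta_0,\cdot\rangle$, with the model, $\lambda_0$ and $\theta_0$ as in either case of Theorem 3.2. There is a set $\mathcal C$, equal to $\mathbb S$ or to a cap of radius at most $\pi/2$, on which $(d-2)I+\nabla^2V\succeq c\Lambda I$. The probability measure proportional to $e^{-V}\varpi$ gives mass at most $e^{-c\Lambda}$ to its complement.*

*Proof.* *Case (i).* The first three derivatives of $R$ are bounded, and $\nabla^2R(\theta^*)\succeq2\kappa I$. Choose $\rho\le\pi/24$ so that $\nabla^2R\succeq\kappa I$ on the cap $\mathcal C$ of radius $3\rho$ about $\theta^*$. On $\mathcal C$, the Hessian of $-\langle\theta_0,\cdot\rangle$ is $\langle\theta_0,\theta\rangle I\succeq I/2$. Outside $\mathcal C$, both $R$ and $-\langle\theta_0,\cdot\rangle$ exceed their values at $\theta^*$ by a constant.

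The total weight of these two functions in $V$ is $\Gamma=\max(\gamma,Ad)\ge\Lambda/2$, taking $A\ge1$. Thus $\nabla^2V\succeq c\Gamma I$ on $\mathcal C$, and $V\ge V(\theta^*)+c\Gamma$ outside. On a cap of small constant radius, whose measure is at least $e^{-Cd}$, we have $V\le V(\theta^*)+c\Gamma/2$. The mass outside $\mathcal C$ is at most $e^{Cd-c\Gamma/2}$, which suffices for $A$ large.

*Case (ii).* Here $R=\text{const}-\frac12\mathbb E[Y\operatorname{sign}\langle\theta,X-X'\rangle]$, with $X'$ an independent copy of $X$. It depends only on the angle $\alpha$ between $\theta$ and $\theta^*$. Differentiating in the correlation $\cos\alpha/\sqrt2$, as in Section A.1, gives
$$
R'(\alpha)=\frac{\sin\alpha}{2\pi\sqrt{1+\sin^2\alpha}}\int g'(t)\exp\Big(-\frac{t^2}{1+\sin^2\alpha}\Big)dt .
$$
So $R'\ge c\sin\alpha$, which gives **Quad**. Also $R'$ is increasing on $[0,\pi/2]$. The Hessian eigenvalues $R''$ and $R'\cot\alpha$ are therefore non-negative on the hemisphere about $\theta^*$.

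For $\gamma\ge Ad$, use case (i). For $\gamma\le c_1d$ with $c_1$ small, take $\mathcal C=\mathbb S$, since $\nabla^2R$ is bounded. In between, take the hemisphere. Outside it, $R\ge R(\pi/2)$. For fixed small $x$, we have $R\le R(\pi/2)-cx$ on $\{\cos\alpha\ge x\}$, a set of measure at least $e^{-Cx^2d}$. The mass outside the hemisphere is at most $e^{Cx^2d-c\gamma x}\le e^{-c'\Lambda}$. ∎

By Theorem 2.1(a), the lemma remains true with $R_n^h$ in place of $R$, after halving $c$. For the corollary, restrict $\pi_\gamma^h$ to the cap of case (i) and apply Theorem 2.1. ∎

## B Sampling from the pseudo-posterior

We apply Theorem 2.1 with a sufficiently large exponent $D'$ in place of $D$, at each temperature used, and put $\zeta=n^{-D'}$.

Call two probability measures *comparable* if their density ratio lies in $[1/C,C]$ outside a set of mass at most $C\zeta$ under both. This relation is transitive, with a change of constants. By Theorem 2.1, each target $\mu$ is comparable to its smoothed version $\tilde\mu\propto e^{-\tilde V}\varpi$, and $\|\nabla^2\tilde V\|\le C\Lambda$.

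The sphere has Ricci curvature $d-2$. By Lemma A.4, the normalised restriction $\tilde\mu_{\mathcal C}$ has Bakry–Émery curvature at least $c\Lambda$ on a convex domain. It omits mass at most $e^{-c\Lambda}\le\zeta$. We use two standard consequences (Bakry and Émery, 1985; Aida and Stroock, 1994; Bakry and Ledoux, 1996; Milman, 2015).

- **(I)** If $E_1,E_2,E_3$ partition $\mathcal C$ and $\operatorname{dist}(E_1,E_2)\ge x$, then $\tilde\mu_{\mathcal C}(E_3)\ge cx\sqrt\Lambda\,\min\{\tilde\mu_{\mathcal C}(E_1),\tilde\mu_{\mathcal C}(E_2)\}$.
- **(II)** For Lipschitz $f$ and $p\ge2$, $\|f-\tilde\mu_{\mathcal C}f\|_p\le C\sqrt{p/\Lambda}\,\|\nabla f\|_p$, with norms under $\tilde\mu_{\mathcal C}$.

### B.1 Proof of Theorem 3.1 (Random walk Metropolis)

We prove the bound for every target covered by Lemma A.4. The treatment of $\tilde\mu$ follows Andrieu et al. (2024).

The proposal has a symmetric density $q$ with respect to $\varpi$, and
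$$
\|q(x,\cdot)-q(y,\cdot)\|_{\rm TV}\le\|x-y\|/(2\sigma).
$$
The direction of a step is uniform and independent of its length. The length is at most $C/\sqrt\Lambda$ with probability at least $1/2$. In any direction where $\tilde V$ has non-positive derivative, such a step raises $\tilde V$ by at most $C$. So the non-lazy chain for $\tilde\mu$ accepts with probability at least a constant $\alpha_0$, from every point.

If the density of $\tilde\mu$ is larger at $x$ than at $y$, any proposal is at least as likely to be accepted from $y$ as from $x$. The two transition laws therefore overlap by at least $\alpha_0-\|x-y\|/(2\sigma)$.

Given a set $E$, let $E_1\subset E$ and $E_2\subset E^c$ consist of the points that cross to the other side with probability less than $\alpha_0/4$. Let $E_3$ be the rest. The overlap bound gives $\operatorname{dist}(E_1,E_2)\ge\alpha_0\sigma$. By reversibility, the flow
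$$
F_{\tilde\mu}(E)=\iint_{E\times E^c}\min\{\tilde\mu(x),\tilde\mu(y)\}\,q(x,y)\,\varpi(dx)\varpi(dy)
$$
is at least $\alpha_0\tilde\mu(E_3)/8$. Apply (I), using $\sigma\sqrt\Lambda=d^{-1/2}$, $E\subset E_1\cup E_3$ and $E^c\subset E_2\cup E_3$. We obtain
$$
F_{\tilde\mu}(E)\ge cd^{-1/2}\min\{\tilde\mu(E),\tilde\mu(E^c)\}-C\zeta .
$$
Pairs with an endpoint in the exceptional set of the comparison contribute at most $C\zeta$ to this flow. Hence the same inequality holds for $\mu$, with other constants.

Lovász and Simonovits (1993, Corollary 1.5) show the following. If a lazy reversible chain has flow at least $\phi\,(\min\{\mu(E),\mu(E^c)\}-s)$ for all $E$, then from $\mu_0\le\beta\mu$ its total variation error after $k$ steps is at most $\beta s+\beta(1-\phi^2/2)^k$. Take $\phi=c/\sqrt d$ and $s=C\sqrt d\,\zeta$. ∎

### B.2 Proof of Theorem 3.2 (Sequential Monte Carlo)

Let $\mu_t\propto e^{-V_t}\varpi$. We first show that $\mu_{t-1}$ and $\mu_t$ are comparable. It suffices to do so for the smoothed measures. Put $\Lambda=d+\gamma_{t-1}$ and $f=\tilde V_{t-1}-\tilde V_t$.

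If $\gamma_{t-1}\le\lambda_0+d$, then $\|\nabla f\|\le C\sqrt\Lambda/L$ everywhere. Otherwise $\|\nabla f\|\le2\|\nabla\tilde V_{t-1}\|/(\sqrt dL)$. Integration by parts gives
$$
\tilde\mu_{t-1}\big(\|\nabla\tilde V_{t-1}\|^2\big)=\tilde\mu_{t-1}\big(\operatorname{tr}\nabla^2\tilde V_{t-1}\big)\le Cd\Lambda .
$$
As $\|\nabla\tilde V_{t-1}\|$ is $C\Lambda$-Lipschitz, (II) bounds its $L^p$ norm by $C\sqrt{\Lambda(d+p)}$. In both cases, (II) yields
$$
\|f-\bar f\|_p\le C\sqrt{p(1+p/d)}\,/L ,
$$
where the norm and the mean $\bar f$ refer to the restriction of $\tilde\mu_{t-1}$ to $\mathcal C$.

Taking $p=cL^2\le d$ shows that $\tilde\mu_{t-1}(|f-\bar f|>1)\le e^{-cL^2}$. The same moment bounds give $\tilde\mu_{t-1}(e^{2(f-\bar f)})\le C$. Here the complement of $\mathcal C$ is harmless because $\sup|f|=o(\Lambda)$. By Cauchy–Schwarz, the set $\{|f-\bar f|>1\}$ also has $\tilde\mu_t$-mass at most $\zeta$. This proves comparability.

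We conclude by the coupling argument of Marion et al. (2023); see also Huang et al. (2024) for chaining warm starts. Suppose that each particle has marginal law exactly $\mu_{t-1}$. Outside an event of probability $CN\zeta$, no particle lies in the exceptional set. All normalised weights are then at most $C/N$. The law of a resampled particle, restricted to this event, is at most $C\mu_t$. By Section B.1, its law after the moves is within $\zeta'=C(N+\sqrt d)\zeta$ of $\mu_t$.

Replace each moved particle, by maximal coupling, with one of law exactly $\mu_t$, and continue. The resulting system agrees with Algorithm 1 except with probability $TN\zeta'$. This proves the first claim for $D'$ large.

For the evidence, let $|\phi|\le1$, and let $P$ be the whole move kernel at stage $t$. Apply Section B.1 to the initial density proportional to $2+\operatorname{sign}(P\phi-\mu_t\phi)$. This gives $\|P\phi-\mu_t\phi\|_{L^1(\mu_t)}\le C\zeta'$. Given the resampled positions, the moves are independent. In the modified system, therefore,
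$$
\mathbb E\Big|\frac1N\sum_i\phi(\theta_t^i)-\mu_t\phi\Big|\le N^{-1/2}+CN\zeta'\le2N^{-1/2}.
$$
This also holds at $t=0$.

Apply it, after rescaling, to $d\mu_{t+1}/d\mu_t$ set to zero on the exceptional set. This function is bounded by $C$ and has mean $1-O(\zeta)$. On the event that no particle is ever exceptional, $\hat Z/Z_\gamma$ is the product of the $T$ corresponding averages, each of which lies in $[1/C,C]$. The expectation of $|\log(\hat Z/Z_\gamma)|$ on that event is thus at most $CT/\sqrt N$. Markov's inequality finishes the proof. ∎

## C Proof of Theorem 4.1 (Normal approximations)

Apply Proposition A.1 with $h=\varrho$. Then $\omega/h^2\le3L^{-5}$ and $\varrho\le a$. With overwhelming probability, uniformly on $\mathbb S$,
$$
|R_n-R_n^h|\le\varrho^2,\quad\|\nabla(R_n^h-\hat R_n)\|\le\varrho,\quad\|\nabla(R_n^h-R)\|\le CLa,\quad\|\nabla^2(R_n^h-R)\|\le C/L .
$$
Together with **Quad**, these give
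$$
R_n^h(\theta)-R_n^h(\theta^*)\ge\kappa\|\theta-\theta^*\|^2-CLa\|\theta-\theta^*\| .\tag{6}
$$
Hence every minimiser of $R_n$ lies in the coordinate ball $\mathcal B=\{\|u\|\le L^2a\}$ about $\theta^*$.

Since $\nabla\hat R_n(0)=-Ju_n$ and $J\succeq2\kappa I$, we have $\|u_n\|\le CLa$. On $\mathcal B$,
$$
\nabla R_n^h(u)=J(u-u_n)+O\big(\varrho+La\|u\|+\|u\|^2\big)=J(u-u_n)+O(\varrho).\tag{7}
$$
Integrating from $u_n$ to $\hat u=\Pi\hat\theta$ gives
$$
2\varrho^2\ge R_n^h(\hat u)-R_n^h(u_n)\ge\kappa\|\hat u-u_n\|^2-C\varrho\|\hat u-u_n\| .
$$
So $\|\hat u-u_n\|\le C\varrho$.

For the posterior we may assume $\sqrt n\varrho\le1$, as the bound is otherwise trivial. Then $\|\pi_\gamma-\pi_\gamma^h\|_{\rm TV}\le Cn\varrho^2$. By (6), $\gamma\{R_n^h-R_n^h(\theta^*)\}$ is at least $cdL^4$ outside $\mathcal B$. It is at most $CdL$ on the cap of radius $a$ about $\theta^*$, whose measure is at least $e^{-CdL}$. Thus $\pi_\gamma^h$ has mass at most $e^{-cdL^4}$ outside $\mathcal B$. The same holds for $N(u_n,(\gamma J)^{-1})$.

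On the convex set $\mathcal B$, the density of $\pi_\gamma^h$ in the coordinate $u$ is proportional to $e^{-\gamma R_n^h(u)}(1-\|u\|^2)^{-1/2}$, which is $c\gamma$-strongly log-concave. By (7), the gradient of its logarithm differs from the Gaussian one by at most $C\gamma\varrho$. The Bakry–Émery logarithmic Sobolev inequality then bounds the Kullback–Leibler divergence between the two normalised restrictions by $C\gamma\varrho^2$. Pinsker's inequality gives the result. ∎
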